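# A Short Probabilistic Analysis of Knapsack Core Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Beier and Vöcking that a core algorithm solves random knapsack instances exactly in almost linear expected time. The model is theirs: the number of items is Poisson with mean $N$, weights and profits are independent and uniform in $[0,1]$, the capacity is $\beta N$ for a fixed $\beta\in(0,\frac12)$, and arithmetic has unit cost.

The original proof imports bounds on the integrality gap and on the number of dominating sets, and then controls the dependencies caused by conditioning on the core. We avoid this conditioning. The work of the algorithm is charged to single items, and each charge is averaged over the profit of that item alone. The two imported bounds are replaced by short direct arguments. For the original core width we obtain expected time $O(N\log^6N)$, and for a narrower core $O(N\log^4N)$. The argument also covers $\delta$-correlated instances with $0<\delta\le1$.

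## 1 Introduction

An instance of the 0/1 knapsack problem consists of $n$ items with weights $w_i$ and profits $p_i$, and a capacity $B$. Writing $w(S)=\sum_{i\in S}w_i$ and $p(S)=\sum_{i\in S}p_i$, the task is to

$$\text{maximize } p(S)\quad\text{subject to } S\subseteq[n],\ \ w(S)\le B .$$

We take $n$ to be Poisson with mean $N$, the points $(w_i,p_i)$ to be independent and uniform in the unit square, and $B=\beta N$ with a constant $\beta\in(0,\frac12)$. Operations on real numbers have unit cost.

Core algorithms, introduced by Balas and Zemel [1], solve the fractional problem and then reconsider only a small set of items, the core. Lueker [11] showed that the expected integrality gap is $O(\log^2N/N)$. Goldberg and Marchetti-Spaccamela [9] used this to identify a core of polylogarithmic size. A second approach, due to Nemhauser and Ullmann [14], lists the dominating (Pareto-optimal) sets. Beier and Vöcking bounded the expected length of this list by a polynomial [3]. In [4] they combined the two approaches in an exact algorithm, FastCore 2, and proved that its expected running time is $O(N\operatorname{polylog}N)$.

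The difficulty in [4] is that the core depends on the profits. To apply the bound of [3], the authors condition on the core. Some profits then have very large densities, so exceptional regions are cut out and paid for by an exponential moment. A conditional fifth-moment estimate separates these regions from the rest of the core. A further argument conditions on the event that the core was too small. Beier, Röglin, Rösner and Vöcking [2] later gave a sharper bound on dominating sets, with a simple proof that is presented in [15]. Substituting it would lower the logarithmic factor, but it too assumes independent coefficients of bounded density, so the conditioning would remain.

**Our contribution.** We reprove Theorem 8 of [4], together with its companions, Theorems 4 and 11, for the same algorithms. The proof rests on three observations.

1. A list of dominating sets can be paid for by counting how often each item *enters* along the list. For one item, this is the number of times a step function crosses the item's profit. Its mean is bounded by the variation of that function.
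2. When a single profit varies, at most two other items can be the break item. So the count is needed only for a few *fixed* sets of items, and the profit can be averaged over all of $[0,1]$.
3. A small core and a small integrality gap can be certified without looking at the item whose profit varies.

None of the conditioning steps listed above is then needed. We prove the gap bound and the bound on dominating sets from scratch, using only standard tail inequalities. For the core width of [4] we get $O(N\log^6N)$, where the proof in [4] gives $O(N\log^{15}N)$.

Several ideas are borrowed. Repairing the unused capacity with items of small loss goes back to Lueker [11] and Dyer and Frieze [8]. Borst, Dadush and Mikulincer [5] use all such items at once to obtain polynomially small failure probabilities for other distributions. The union bound over directions appears in [4]. Lemma 1 is a variant of Lueker's subset sum theorem [12]. Its growth estimate follows [12] and da Cunha et al. [6], and a single potential replaces their martingale and two-phase arguments. Fixing all coefficients but one is the method of [2] and of the isolation lemma [13]. Counting crossings by variation is the step-function case of Banach's indicatrix formula.

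**Outline.** Section 2 proves the tools. Section 3 introduces the charges and analyzes FastCore 1, which may report failure. Section 4 deduces the main theorem, on FastCore 2. Section 5 treats correlated instances and is not needed for the main theorem.

## 2 Tools and Techniques

Logarithms are natural, $N$ is sufficiently large, and constants may depend on $\beta$ and on the constant $\gamma$ below. Almost surely all profit-to-weight ratios are distinct, and distinct sets differ both in weight and in profit. We assume this when estimating expectations. The algorithms may break ties arbitrarily.

We use the following Chernoff bound: a sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. We also use that $n$ deviates from $N$ by any given constant fraction with probability $e^{-\Omega(N)}$.

### 2.1 The core problem

If all items fit, the algorithms return them at once. In that case we regard the core as empty, and the gap and all charges defined below as zero.

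Otherwise, pack the items in decreasing order of $p_i/w_i$ until one does not fit [7]. This is the *break item* $b$, and the items before it form the *break solution* $S_0$. Put
$$r=p_b/w_b,\qquad t=B-w(S_0)\in[0,w_b),\qquad U=p(S_0)+rt .$$
Here $U$ is the fractional optimum. Since $rB\le U\le n$, we have $r\le n/B$.

The *loss* of item $i$ is $\ell_i=|p_i-rw_i|$. We have $p_i=rw_i+\ell_i$ for $i\in S_0$ and $p_i=rw_i-\ell_i$ otherwise. Summing gives the identity of [9]: for every set $S$,

$$U-p(S)=r\,\bigl(B-w(S)\bigr)+\sum_{i\in S\triangle S_0}\ell_i . \tag{1}$$

The *integrality gap* $\Gamma$ is the minimum of (1) over feasible $S$. An optimal solution therefore agrees with $S_0$ on all items of loss greater than $\Gamma$.

Fix a width $d=D/N$. The *core* $K$ consists of the items of loss at most $d$. For technical reasons, FastCore 2 in [4] also puts into $K$ the items of a region $H$, which is determined by $r$ and contained in
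$$F=[0,1]\times\bigl([0,\tfrac1N]\cup[1-\tfrac1N,1]\bigr).$$
We allow any such region with a constant-time membership test, including $H=\emptyset$.

### 2.2 Properties of the core

We first show that random subset sums are dense. The density $|x|$ arises because we will draw weights from thin triangles.

**Lemma 1.** *Let $0<\varepsilon<1$ and $0<\lambda\le1$. Let $X_1,\dots,X_k$ be independent, with $\Pr[X_j\in E]\ge\lambda\int_E|x|\,dx$ for all measurable $E\subseteq[-1,1]$. With probability at least $1-\varepsilon^{-2}e^{-\lambda k/16}$, every interval $[\tau-2\varepsilon,\tau]$ with $\tau\in[0,1]$ contains a subset sum of the $X_j$.*

*Proof.* Let $A_0=[0,\varepsilon]$ and $A_j=\bigl(A_{j-1}\cup(A_{j-1}+X_j)\bigr)\cap[0,1]$. Every point of $A_j$ lies in $[s,s+\varepsilon]$ for some subset sum $s$. Let $v_j$ be the measure of $A_j$, and put $\Phi_j=1/v_j-1$.

Fix $X_1,\dots,X_{j-1}$, and write $A=A_{j-1}$, $\bar A=[0,1]\setminus A$ and $v=v_{j-1}$. A point $z\in\bar A$ joins $A_j$ when $X_j\in z-A$. Hence
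$$\mathbf E[v_j-v]\ \ge\ \lambda\int_{\bar A}\int_A|z-y|\,dy\,dz\ \ge\ \frac{\lambda v(1-v)}8 .$$
For the last step, note that $\int_E|z-y|\,dy\ge|E|^2/4$ for every set $E$ and point $z$, and take for $E$ the larger of $A$ and $\bar A$. Since $v\le v_j\le2v$,
$$\mathbf E[\Phi_{j-1}-\Phi_j]=\mathbf E\Bigl[\frac{v_j-v}{v\,v_j}\Bigr]\ge\frac{\lambda v(1-v)}{16v^2}=\frac\lambda{16}\,\Phi_{j-1}.$$

Taking full expectations gives $\mathbf E[1-v_k]\le\mathbf E[\Phi_k]\le\varepsilon^{-1}e^{-\lambda k/16}$. By Markov's inequality, $1-v_k<\varepsilon$ with the stated probability. In that case $A_k$ meets $[\tau-\varepsilon,\tau]$ for every $\tau\in[\varepsilon,1]$, which gives the required sum. For $\tau<\varepsilon$ use the empty sum. □

The next lemma bounds the gap and the size of the core while ignoring one item.

**Lemma 2.** *For every constant $\gamma\ge2$ there is $c=c(\beta,\gamma)$ with the following property. Let $D\ge c\log^2N$ and fix $n\in[N/2,2N]$. For each item $i$ there is an event $\mathcal G_i$, determined by the items other than $i$, such that $\Pr[\mathcal G_i]\ge1-N^{-\gamma}$ and*
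$$\mathcal G_i\ \Longrightarrow\ \Gamma\le d\ \text{ and }\ |K|\le21D .$$

*Proof.* Put $R=2/\beta$, so that $r\le R$. Let $\eta=c_1\log N/N$ with $c_1=48(\gamma+4)(R+1)^2$, and let $c=4Rc_1+8c_1^2$. Then $1/N\le\eta\le d$.

For each integer $1\le j\le R/\eta$, let $a_j=\min\{1,1/((j+2)\eta)\}\ge1/(R+1)$. Among the points with $0<w\le a_j$, consider the *lower* and the *upper triangle*
$$(j-1)\eta\le p/w<j\eta\qquad\text{and}\qquad(j+1)\eta\le p/w<(j+2)\eta .$$
Both lie in the unit square. Let $P_j$ be the set of items other than $i$ in these triangles. The *signed weight* of an item is $+w$ in the lower triangle, $-w$ in the upper one, and $0$ elsewhere. Let $\mathcal G_i$ be the event that, for all these $j$:

- (a) for every $\tau\in[0,a_j]$, some subset of $P_j$ has signed weight in $[\tau-2/N,\tau]$;
- (b) $|P_j|\le4\eta N$;
- (c) at most $20D$ items other than $i$ lie in $F\cup\{|p-j\eta w|\le2d\}$. This condition is also required for $j=0$.

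Each triangle has height $\eta w$ at weight $w$. So, apart from an atom at $0$, the signed weight of a random item divided by $a_j$ has density $\eta a_j^2|x|$ on $[-1,1]$. By Lemma 1 with $\varepsilon=1/N$ and $k=n-1\ge N/3$, condition (a) fails for a given $j$ with probability at most $N^{-\gamma-2}$. The regions in (b) and (c) have areas at most $\eta$ and $5d$. By the Chernoff bound, each of these conditions fails with probability at most $e^{-2\eta N/3}\le N^{-\gamma-2}$. There are $O(N)$ conditions, so $\Pr[\mathcal G_i]\ge1-N^{-\gamma}$.

Now assume $\mathcal G_i$, let item $i$ be arbitrary, and choose $j$ with $j\eta\le r<(j+1)\eta$. The core lies in the region of (c), so $|K|\le20D+1\le21D$. If $j=0$, then $\Gamma\le rt\le\eta\le d$.

Let $j\ge1$. The function $s\mapsto\min\{1,1/s\}$ is 1-Lipschitz, so
$$t<w_b\le\min\{1,1/r\}\le a_j+2\eta .$$
Apply (a) with $\tau=\min\{t,a_j\}$. The items of the upper triangle belong to $S_0$, and those of the lower triangle do not. Remove the selected upper items from $S_0$ and add the selected lower items. The resulting set is feasible and leaves at most $2\eta+2/N\le4\eta$ of the capacity unused. At most $4\eta N$ items were exchanged, each of loss at most $2\eta$. By (1), $\Gamma\le4R\eta+8\eta^2N\le d$. □

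### 2.3 Dominating sets and the Nemhauser/Ullmann algorithm

A subset of a set $J$ of items is *dominating* if no other subset of $J$ is at most as heavy and at least as profitable. The *list* of $J$ contains the dominating subsets in increasing order of weight. Let $q(J)$ be its length. As the capacity grows from $0$, the optimal solution over $J$ runs through exactly this list.

The Nemhauser/Ullmann algorithm [14] takes a sequence of items and computes the list of each prefix in turn. To add an item, it merges the current list with a copy in which that item is added to every set, and discards the dominated sets. Each set is stored as its weight, its profit and a pointer to the set it came from. The total time is therefore $O(1+\sum_Jq(J))$, where $J$ ranges over the nonempty prefixes.

Item $i$ *enters* at a step of the list if it belongs to the later of the two consecutive sets but not to the earlier one. Let $e_i(J)$ be the number of steps at which $i$ enters.

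At every step some item enters, because the weight increases. No item enters at two consecutive steps. Hence, for any single item $b$, at least $\lfloor(q(J)-1)/2\rfloor$ steps have an entering item other than $b$, and

$$q(J)\le2+2\sum_{i\in J\setminus\{b\}}e_i(J). \tag{2}$$

**Lemma 3.** *Let $i\in J$. Fix positive weights for all items, and profits at most $1$ for the items other than $i$. If $p_i$ has density at most $\phi$, where $\phi\ge1$, then $\mathbf E[e_i(J)]\le\phi\,|J|$.*

*Proof.* Let $f(z)$ be the optimal profit over $J\setminus\{i\}$ for capacity $z\ge0$. This is a nondecreasing step function with values in $[0,|J|-1]$, and it does not depend on $p_i$. The optimal solution over $J$ for capacity $z$ contains $i$ exactly when $z\ge w_i$ and
$$p_i>g(z):=f(z)-f(z-w_i).$$
So, apart from possibly entering at $z=w_i$, item $i$ enters only where $g$ jumps downward across $p_i$. A jump of height $h$ crosses $p_i$ with probability at most $\phi h$. A downward jump of $g$ at $z$ is no larger than the jump of $f$ at $z-w_i$, so the heights sum to at most $|J|-1$. Thus $\mathbf E[e_i(J)]\le1+\phi(|J|-1)$. □

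## 3 Algorithm FastCore 1: Charging the Work to Single Items

Arrange the core items in one sequence and the remaining items in another. Both are sorted by a key that is computed in constant time from $r$ and the item's own data, with ties broken by index. This covers the order used in [4], as well as the order of increasing loss.

FastCore 1 runs the Nemhauser/Ullmann algorithm on the core sequence. It takes the most profitable set of the final list that fits together with $S_0\setminus K$. It returns their union if the profit is at least $U-d$, and reports failure otherwise. If $\Gamma\le d$, this union is optimal by (1) and is returned. If $\Gamma>d$, no feasible set passes the test. So the algorithm fails exactly when $\Gamma>d$, and is otherwise correct.

For $i\ne b$ define the *charge*
$$C_i(m)=\sum_Je_i(J),$$
where $J$ ranges over the prefixes of either sequence that contain $i$ and have at most $m$ items. Put $C_b(m)=0$. The following lemma deals with the dependence of the two sequences on $p_i$.

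**Lemma 4.** *Fix $m$, $n$, all weights, and all profits except $p_i$. Then $\mathbf E[C_i(m)]\le4m^2$, for any width $d$.*

*Proof.* Consider a value of $p_i$ for which $i\ne b$. If $i$ comes after $b$ in the ratio order, then $b$ is the break item of the other $n-1$ items for capacity $B$. If $i$ comes before $b$, then $b$ is their break item for capacity $B-w_i$. So there are at most two possible values of $r$, and neither depends on $p_i$.

Each value of $r$ determines how the other items are split into two sequences and how these are sorted. Every set counted in $C_i(m)$ therefore consists of $i$ and a possibly empty prefix of one of four fixed sequences. Consequently $C_i(m)\le\sum_{J\in\mathcal J}e_i(J)$, where $\mathcal J$ is a family of at most $4m$ sets, each of size at most $m$, that does not depend on $p_i$. This inequality also holds when $i=b$. Apply Lemma 3 with $\phi=1$ to each $J\in\mathcal J$. □

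**Theorem 5.** *Fix $\beta\in(0,\frac12)$ and $\gamma\ge2$, and let $d=D/N$ with $D\ge c(\beta,\gamma)\log^2N$. On uniformly random instances, FastCore 1 returns an optimal solution with probability $1-O(N^{-\gamma})$. Its expected running time is $O(ND^2)$.*

*Proof.* The success probability follows from Lemma 2, since $n\in[N/2,2N]$ with probability $1-e^{-\Omega(N)}$.

Let $m_i=21D$ if $n\in[N/2,2N]$ and $\mathcal G_i$ holds, and let $m_i=n$ otherwise. By Lemma 2,

$$\text{every prefix whose list is computed has at most } m_i \text{ items, for every } i. \tag{3}$$

At most $n$ nonempty prefixes are processed. By (2) and (3), the total length of their lists is at most $2n+2Z$, where
$$Z=\sum_{i=1}^nC_i(m_i).$$
Sorting takes expected time $O(N\log N)$, so the expected running time is $O(N\log N+\mathbf E[Z])$.

The number $m_i$ does not depend on $p_i$. Lemma 4 therefore gives $\mathbf E[Z\mid n]\le4\sum_i\mathbf E[m_i^2\mid n]$. For $n\in[N/2,2N]$, this is at most
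$$4n\bigl((21D)^2+n^2N^{-\gamma}\bigr)=O(ND^2).$$
For all other $n$ it is at most $4n^3$. By the Cauchy–Schwarz inequality, these values of $n$ contribute at most $4\,\mathbf E[n^6]^{1/2}e^{-\Omega(N)}=o(1)$. □

## 4 Algorithm FastCore 2: Paying for the Second List

FastCore 2 starts by running FastCore 1. If that fails, it also runs the Nemhauser/Ullmann algorithm on the sequence of items outside the core. It then returns the best feasible union of one set from each of the two final lists.

Following Horowitz and Sahni [10], this union is found by a single scan. As the set from the first list gets heavier, its heaviest feasible partner in the second list only moves backward. The scan thus takes time linear in the sum of the two lengths.

**Theorem 6.** *Fix $\beta\in(0,\frac12)$, and let $d=D/N$ with $D\ge c(\beta,2)\log^2N$. FastCore 2 always returns an optimal solution. On uniformly random instances its expected running time is $O(ND^2)$. In particular, this is $O(N\log^6N)$ for the width $d=\Theta(\log^3N/N)$ of [4], and $O(N\log^4N)$ for the smallest width allowed here.*

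*Proof.* Split an optimal solution into its parts inside and outside the core. Each part can be replaced by a set of the corresponding list without raising the weight or lowering the profit. So the scan finds an optimum.

The second list is computed only if $\Gamma>d$. In that case Lemma 2 forces $m_i=n$ for every $i$. Hence (3) holds for FastCore 2 as well. The charges already include the prefixes of both sequences, so the rest of the proof of Theorem 5 applies unchanged. □

The estimates were made for each fixed $n\in[N/2,2N]$. Theorems 5 and 6 therefore also hold for instances with exactly $N$ items.

## 5 δ-Correlated Random Instances

Let $0<\delta\le1$, possibly depending on $N$. In the $\delta$-correlated model of [4], $n$ and $B$ are as before, and $p_i=w_i+\delta y_i$, where the points $(w_i,y_i)$ are independent and uniform in $[0,1]\times[-\frac12,\frac12]$.

Profits may now be negative. If the items of positive profit fit, we return them at once and use the conventions at the start of Section 2.1. Otherwise $r>0$, and identity (1) and the correctness arguments are unchanged.

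Put $L=\log(N/\delta)$ and $d=\delta D/N$. The region $F$ may be any fixed region that an item hits with probability at most $2/N$. No constant in this section depends on $\delta$.

### 5.1 Integrality gap and core size

**Lemma 7.** *There is $c'=c'(\beta)\ge1$ such that the conclusion of Lemma 2 holds with $\gamma=2$ for $\delta$-correlated instances, provided that $L\le\sqrt N$, $D\ge c'L^2$ and $(\beta+\frac12)N\le n\le2N$.*

*Proof.* We work in the coordinates $(w,y)$. Let $\sigma=y_b/w_b$. The ratio order is the order of $y/w$, we have $r=1+\delta\sigma$, and the loss of an item is $\delta|y-\sigma w|$.

First we bound $\sigma$. Put $\kappa=(1-2\beta)/8$ and $R=1/\min\{\beta,\kappa\}$. Include in $\mathcal G_i$ the condition that the items other than $i$ weigh at least $B+\kappa N$. Their expected weight is at least $B+2\kappa N-\frac12$, so by Hoeffding's inequality this fails with probability $e^{-\Omega(N)}$. When it holds, the items up to and including $b$ weigh at least $N/R$, and so do the items from $b$ onward. In one of these two groups every item has $|y|\ge|\sigma|w$. The values $|y|$ of all items sum to at most $N$, so $|\sigma|\le R$.

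Put $\eta=288(2R+1)^2L/N=O(N^{-1/2})$ and $\varepsilon=\delta/N$. Take $c'$ large enough that $\eta\le D/N$. For all integers $|j|\le R/\eta+1$, let
$$a_j=\min\Bigl\{1,\frac1{2(|j|+2)\eta}\Bigr\}\ge\frac1{2R+1}.$$
Define the triangles, the sets $P_j$ and the signed weights as before, with $y$ in place of $p$. The triangles lie in the rectangle. The event $\mathcal G_i$ further requires, for all these $j$, condition (b), condition (c) for the region $F\cup\{|y-j\eta w|\le2D/N\}$, and

- (a′) for every $\tau\in[-a_j/2,a_j]$, some subset of $P_j$ has signed weight in $[\tau-2\varepsilon,\tau]$.

For $\tau\ge0$, Lemma 1 gives (a′) as before. For $\tau<0$, apply it to the negated variables, with target $2\varepsilon-\tau/a_j\in[0,1]$. So (a′) fails for a given $j$ with probability at most $2e^{2L-6L}\le2N^{-4}$. The Chernoff estimates for (b) and (c) are unchanged. There are $O(N)$ conditions, so $\Pr[\mathcal G_i]\ge1-N^{-2}$.

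Assume $\mathcal G_i$ and choose $j$ with $j\eta\le\sigma<(j+1)\eta$. Again (c) gives $|K|\le21D$. The function $s\mapsto\min\{1,1/(2s)\}$ is nonincreasing and 2-Lipschitz, and its value at $|\sigma|\ge(|j|-1)\eta$ is at least $w_b$. Hence $w_b\le a_j+6\eta$.

If $t\le a_j$, exchange items according to (a′) with $\tau=t$. Otherwise first add $b$, whose loss is zero, and use $\tau=t-w_b\in[-6\eta,0]\subseteq[-a_j/2,0]$. In both cases we obtain a feasible set that leaves at most $2\varepsilon$ of the capacity unused. By (1) and (b),
$$\Gamma\le2(1+R)\varepsilon+4\eta N\cdot2\delta\eta=O(\delta L^2/N),$$
which is at most $d$ if $c'$ is large enough. □

### 5.2 Running time

**Theorem 8.** *Fix $\beta\in(0,\frac12)$. Let $0<\delta\le1$ and $d=\delta D/N$ with $D\ge c'\log^2(N/\delta)$. On $\delta$-correlated instances, FastCore 2 always returns an optimal solution and has expected running time $O(ND^2/\delta)$. For the choice $D=\Theta(\log^3\frac N\delta)$ of [4], this is $O(\frac N\delta\log^6\frac N\delta)$.*

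*Proof.* Multiplying all profits by $\frac23$ changes no list. The profits are then at most $1$ and, given the weights, have density at most $\phi=3/(2\delta)$. The proof of Lemma 4 therefore gives $\mathbf E[C_i(m)]\le6m^2/\delta$.

If $L\le\sqrt N$, repeat the proofs of Theorems 5 and 6 with this bound, and with Lemma 7 and its range of $n$ in place of Lemma 2. Since $\beta+\frac12<1$, this range is again missed with probability $e^{-\Omega(N)}$. We obtain $\mathbf E[Z]=O(ND^2/\delta)$.

If $L>\sqrt N$, then $D\ge N$. Taking $m_i=n$ for all $i$ gives $\mathbf E[Z]\le6\,\mathbf E[n^3]/\delta=O(ND^2/\delta)$. □
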